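# Good Lattice Channel Codes, Good Lattice Source Codes, and Their Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice schemes for Gaussian networks, such as the Compress-and-Forward (CF) scheme of Song and Devroye, need both good channel codes and good source codes. We show that these two requirements nearly coincide. A sequence of lattices is good for mean squared error quantization if and only if its decoding threshold is the Poltyrev limit and it is *balanced*, a condition on sublattice volumes that every stable lattice meets. The threshold is the point at which the probability of correct decoding stops being exponentially small. If the lattices and their duals, at unit volume, have minimum distance of order $\sqrt n$, then goodness for coding and goodness for quantization are equivalent.

We next show that the dual of a good lattice need not be good, and we bound the loss. If a sequence has its threshold at the Poltyrev limit, the threshold of its dual is within a factor $16/e^2$ of that limit. If the mean list size of a spherical list decoder is subexponential, the factor is at most $8/e^2$ (about 0.35 dB), and this constant is sharp. If the minimum distance is also of order $\sqrt n$, the dual is asymptotically within 1% of an optimal quantizer. Our construction also answers, in the negative, a question of Campello, Dadush and Ling. Finally, one kind of goodness, together with balance or a minimum distance condition, suffices for lattice CF.

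## I. Introduction

Song and Devroye [1], [2] showed that nested lattice codes achieve the Gaussian CF rate of Cover and El Gamal [3]. Their wider aim was to replace random codes by lattices throughout Gaussian networks. Their scheme uses six lattices. Some must be good channel codes, some good source codes, and some both.

At one point in [1] the two roles merge. The rate of the Wyner-Ziv code, a ratio of volumes, is equated with a ratio of second moments, although the coarse lattice is only assumed to be a good channel code. This step is valid exactly when that lattice is also a good quantizer. In this paper we determine when it is. We then ask the same question about the dual lattice.

**Scenarios in which both kinds of goodness are needed.** Nested lattice binning [4] and the capacity achieving scheme of Erez and Zamir [5] each combine a good quantizer with a lattice that approaches the Poltyrev limit [6]. Erez, Litsyn and Zamir [7] showed that one random ensemble has both properties. For structured families the two have been proved by separate arguments, as for LDA lattices [8] and polar lattices [9], [10]. Ordentlich and Erez [11] weakened the covering requirement of [5] to a quantization requirement. Campello, Dadush and Ling [12] avoided it on the point-to-point channel by using probabilistic shaping. We know of no earlier criterion that decides, for arbitrary lattices, when one kind of goodness gives the other.

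**Dual lattices.** The decoding error probability of a lattice is tied, up to a constant factor in the noise level, to the smoothing parameter of its dual [13]. It is asked in [12] whether an optimal smoothing parameter forces the lattice to reach the Poltyrev limit. Fourier transforms of balls were used to bound smoothing parameters in [14]. For binary codes, performance on one channel was transferred to another through the weight distribution in [15].

**Concentration on flat tori.** Our first theorem uses a logarithmic Sobolev inequality on $\mathbb R^n/\Lambda$. Such inequalities appear in recent work of Letwin, Reis and Rothvoss [16], and Milman [17] gives spectral and isoperimetric bounds for flat tori. We claim no priority for this tool, and prove the version we need for completeness. The induction over stable lattices in that proof is due to Shapira and Weiss [18] and to Regev and Stephens-Davidowitz [19].

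**Contribution and paper organization.** Section II fixes notation. In Section III, Theorem 1 characterizes good quantizers by their decoding threshold and their sublattice volumes. In Section IV, Theorem 2 bounds the threshold of the dual of a good sequence by $16/e^2$, and by $8/e^2$ under a list size condition. In Section V, Theorem 3 constructs good lattices whose duals are not good. It shows that $8/e^2$ cannot be lowered and settles the question of [12]. Section VI applies Theorem 1 to lattice CF, and Section VII concludes.

## II. Preliminaries on lattice codes

Logarithms are natural. A lattice $\Lambda$ of rank $n$ is regarded as a subset of its own span. We write $B_R$ for the ball of radius $R$ about the origin, $Z_t$ for a vector of independent $\mathcal N(0,t)$ entries, and $t_0=1/(2\pi e)$. We use the following notation.

- $Q_\Lambda(x)$ is the lattice point nearest to $x$, and $x\bmod\Lambda=x-Q_\Lambda(x)$.
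- $\mathcal V(\Lambda)$ is the Voronoi region, of volume $V(\Lambda)$. The ball of radius $r_{\rm eff}$ has the same volume.
- $d(\Lambda)$ is the minimum distance, $r_{\rm cov}(\Lambda)$ the covering radius, and $\Lambda^*$ the dual lattice.
- $\sigma^2(\Lambda)=\frac1nE\|U\|^2$, where $U$ is uniform on $\mathcal V(\Lambda)$.
- $v(\Lambda)=t_0V(\Lambda)^{2/n}$. Always $\sigma^2(\Lambda)\ge v(\Lambda)$.
- $P_c(\Lambda,t)=\Pr\{Z_t\in\mathcal V(\Lambda)\}$, which is nonincreasing in $t$. The *volume-to-noise ratio* is $\mu=v(\Lambda)/t$.

The following properties concern a sequence of lattices whose ranks $n$ tend to infinity. They do not depend on scaling, and we omit the index of the sequence.

- *Quantization-good:* $\sigma^2/v\to1$.
- *Rogers-good:* $r_{\rm cov}^2/(nv)\to1$. This implies quantization-goodness.
- *AWGN-good:* $1-P_c(\Lambda,v/\mu)$ is exponentially small in $n$ for every $\mu>1$. Poltyrev-goodness in the sense of [1], [5] also prescribes the exponent, and so implies this property.
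- *Well separated:* $d^2\ge cnv$ for a constant $c>0$. An AWGN-good sequence is well separated, as the error towards a shortest vector shows.
- The *threshold* is $\mu^*(\Lambda)=\inf\{\mu: P_c(\Lambda,v/\mu)=e^{-o(n)}\}$.

When $\mu<1$, every set of volume $V$ has exponentially small probability. Hence $\mu^*\ge1$, and $\mu^*=1$ is the Poltyrev limit.

For a sublattice $\Lambda'\subseteq\Lambda$ we have
$$P_c(\Lambda,t)\le P_c(\Lambda',t),\qquad P_c(\Lambda',t)\le[\Lambda:\Lambda']\,P_c(\Lambda,t).\tag{1}$$
The first bound holds for any rank, since $\mathcal V(\Lambda)$ projects into $\mathcal V(\Lambda')$. For the second, with finite index, split $\mathcal V(\Lambda')$ into fundamental regions of $\Lambda$. None has larger Gaussian measure than $\mathcal V(\Lambda)$.

Jensen's inequality, applied to the Gaussian density over $\mathcal V(\Lambda)$, gives
$$P_c(\Lambda,v)\ge\exp\left(-\tfrac n2\left(\sigma^2/v-1\right)\right).\tag{2}$$

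**Stable and balanced lattices.** A lattice is *stable* if it has volume 1 and all its sublattices, of any rank, have volume at least 1. For a primitive sublattice $F$, the quotient $\Lambda/F$ is the projection of $\Lambda$ orthogonally to $F$. We use three standard facts; see [19].

- The stable lattices in $\mathbb R^n$ form a compact set.
- If a stable $\Lambda$ has a nonzero proper primitive sublattice $F$ of volume 1, then $F$ and $\Lambda/F$ are stable. If it has none, $H\Lambda$ is stable for all $H\in SL_n(\mathbb R)$ near the identity.
- Every lattice has a unique *canonical filtration* $\{0\}=F_0\subset\dots\subset F_k=\Lambda$ by primitive sublattices such that $F_i/F_{i-1}$ is $\rho_i$ times a stable lattice of rank $n_i$, with $\rho_1<\dots<\rho_k=:\rho_{\max}$.

The weighted geometric mean of the $\rho_i^2$ is $V^{2/n}$. We call a sequence *balanced* if their arithmetic mean is asymptotically the same:
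$$\bar\rho^2/V^{2/n}\to1,\qquad \bar\rho^2=\frac1n\sum_in_i\rho_i^2 .$$
Stable lattices are balanced. Sums of this kind were used by Dadush [20] to approximate the covering radius.

The dual of $\Lambda/F_{k-1}$ is a sublattice of $\Lambda^*$ of volume $\rho_{\max}^{-n_k}$. Minkowski's theorem therefore gives
$$\rho_{\max}(\Lambda)\le\sqrt n/d(\Lambda^*).\tag{3}$$

**The meaning of the threshold.**

**Lemma 1.** *Let $V(\Lambda)=1$.*

*(a) If $\mu>\mu^*$ and $\epsilon>0$, then $\Pr\{\|Q_\Lambda(Z_{t_0/\mu})\|>\epsilon\sqrt n\}$ is exponentially small. In particular, a well separated sequence has exponentially small error probability at every $\mu>\mu^*$.*

*(b) Suppose $\mu^*=1$. Fix $0<\eta<1$, and put $s=t_0/(1+\eta)$ and*
$$T=\{x\in\mathcal V(\Lambda):(1-\eta)ns\le\|x\|^2\le nt_0\}.$$
*Then $\Pr\{Z_s\in T\}=e^{-o(n)}$, and the density of $Z_s$ is at most $e^{\eta n}$ on $T$.*

*Proof.* (a) Let $Z=Z_{t_0/\mu}$. Choose $\delta>0$ so small that $Z'=(1+\delta)Z$ lies in $\mathcal V$ with probability $e^{-o(n)}$. Gaussian concentration [21] states that
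$$\Pr\{Z_t\in K\}\Pr\{\operatorname{dist}(Z_t,K)\ge r\}\le e^{-r^2/(4t)}.$$
So $Z'$ is within $r=\epsilon\delta\sqrt n/2$ of $\mathcal V$, except with exponentially small probability. In that case $\lambda=Q_\Lambda(Z)$ satisfies
$$(1+\delta)\|\lambda\|^2/2\le\langle Z',\lambda\rangle\le\|\lambda\|^2/2+r\|\lambda\|,$$
which gives $\|\lambda\|\le\epsilon\sqrt n$.

(b) We have $P_c(\Lambda,s)=e^{-o(n)}$, and the two norm conditions fail with exponentially small probability. On $T$ the density is at most $(2\pi s)^{-n/2}e^{-(1-\eta)n/2}\le e^{\eta n}$. ∎

## III. Lattices as channel codes and as source codes

**Problem statement.** We seek a condition for quantization-goodness that is necessary and sufficient and assumes nothing about how the lattices were constructed.

**Theorem 1.**

*(a) A sequence of lattices is quantization-good if and only if it is balanced and has threshold 1. In particular, an AWGN-good sequence is quantization-good if and only if it is balanced.*

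*(b) A quantization-good sequence is AWGN-good if and only if it is well separated.*

*(c) If $\Lambda$ and $\Lambda^*$ are both well separated, then $\Lambda$ is AWGN-good if and only if it is quantization-good.*

We prove the necessity in (a) first, then a concentration lemma, and then the sufficiency.

**From source coding to channel coding.** Let $\Lambda$ be quantization-good. By (2) its threshold is 1, and Lemma 1(a) then gives part (b).

To see that it is balanced, let $U$ be uniform on $\mathcal V(\Lambda)$. Let $n_js_j$ be the mean squared norm of its projection onto the span of $F_j/F_{j-1}$. The projection of $U$ orthogonally to $F_{i-1}$ is uniform modulo $\Lambda/F_{i-1}$, so its density is at most $1/V(\Lambda/F_{i-1})$. Comparing its entropy with that of a Gaussian gives
$$T_i:=\sum_{j\ge i}n_j\log\frac{2\pi e s_j}{\rho_j^2}\ge0 .$$
Use $x-1\ge\log x$ and sum by parts, with $\rho_0=0$:
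$$\sum_jn_j(2\pi es_j-\rho_j^2)\ge\sum_j\rho_j^2n_j\log\frac{2\pi es_j}{\rho_j^2}=\sum_i(\rho_i^2-\rho_{i-1}^2)T_i\ge0 .$$
Hence $\sigma^2/v\ge\bar\rho^2/V^{2/n}\ge1$, and $\Lambda$ is balanced.

**Concentration of the dither.**

**Lemma 2.** *Let $\Lambda$ be any lattice, let $\kappa=\rho_{\max}^2/(4\pi)$, and let $U$ be uniform on $\mathcal V(\Lambda)$.*

*(a) If $\Pr\{\|U\|\le R\}\ge e^{-K}$, then $\sqrt{n\sigma^2(\Lambda)}\le R+\sqrt{2\kappa K}+\sqrt\kappa$.*

*(b) $\sigma^2(\Lambda)\le5\kappa$.*

*Proof.* Let $f$ range over smooth positive densities with respect to the uniform distribution on $\mathbb R^n/\Lambda$. Define
$$\operatorname{Ent}(f)=\int f\log f,\qquad\mathcal J(f)=\int\frac{\|\nabla f\|^2}{f},\qquad\Phi_\xi(\Lambda)=\sup_f\Big[\operatorname{Ent}(f)-\frac\xi2\mathcal J(f)\Big]\ge0 .$$
By a theorem of Rothaus [22] for compact manifolds, for every $\xi>0$ this supremum is finite and is attained by a smooth positive density. We show that $\Phi_\kappa(\Lambda)=0$.

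*Step 1: splitting.* For a primitive sublattice $F$,
$$\Phi_\xi(\Lambda)\le\Phi_\xi(F)+\Phi_\xi(\Lambda/F).\tag{4}$$
Indeed, decompose $f$ into its marginal on the torus of $\Lambda/F$ and its conditional densities on translates of the torus of $F$. Entropy splits by the chain rule. The mean of $\mathcal J$ over the conditional densities is the part of $\mathcal J(f)$ from derivatives along $F$. By Cauchy-Schwarz, $\mathcal J$ of the marginal is at most the remaining part.

By (4), scaling and the canonical filtration, it suffices to prove $\Phi_\xi=0$ for stable lattices and $\xi>1/(4\pi)$. We use induction on $n$.

*Step 2: an extremal lattice.* The function $\Phi_\xi$ is convex, hence continuous, in $\xi$. Also $\Phi_\xi(H\Lambda)$ lies between $\Phi_{\xi\|H^{-1}\|^2}(\Lambda)$ and $\Phi_{\xi/\|H\|^2}(\Lambda)$. So $\Phi_\xi$ is continuous in the lattice and has a maximizer $\Lambda$ among stable lattices.

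Suppose the maximum is positive, with maximizing density $f$. By (4) and induction, $\Lambda$ has no nonzero proper primitive sublattice of volume 1. Thus $H\Lambda$ is stable for $H\in SL_n(\mathbb R)$ near $I$, and $\mathcal J(f\circ H^{-1})$ has a local minimum at $H=I$. It follows that the Fisher information matrix of $f$ is $\gamma I$. Here $\gamma>0$, since $f$ is not constant.

Rescale so that $\xi=1$. Then $V(\Lambda)<(4\pi)^{n/2}$. We derive the opposite inequality.

*Step 3: a differential inequality.* Write $\phi=\log f$ and $\phi_i=\partial_i\phi$, and let $E$ denote expectation over $x\sim f$. The Euler-Lagrange equation is
$$\Delta\phi+\tfrac12\|\nabla\phi\|^2+\phi=\text{constant}.\tag{5}$$
For smooth periodic $h$, integration by parts and the derivative of (5) give
$$E[\partial_ih]=-E[\phi_ih],\qquad E[\nabla\phi_i\cdot\nabla h]=E[\phi_ih].\tag{6}$$
Put $\ell_a(x)=\phi(x)-\phi(x+a)$ and $\psi(a)=E[\ell_a]/\gamma$. Subtracting (5) at $x+a$ from (5) at $x$ gives
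$$\Delta\ell_a+\nabla\phi\cdot\nabla\ell_a-\tfrac12\|\nabla\ell_a\|^2+\ell_a=0.$$
Taking expectations, $E\|\nabla\ell_a\|^2=2\gamma\psi(a)$. From (6) we also get
$$\gamma\,\partial_i\psi(a)=-E[\nabla\phi_i\cdot\nabla\ell_a],$$
$$\gamma\,\partial_i\partial_j\psi(a)=E[\phi_i(x)\phi_j(x+a)]=\gamma\delta_{ij}-E[\phi_i\,\partial_j\ell_a].$$

By (6), the vector fields $\nabla\phi_i$ are orthogonal in $L^2(f)$, each of squared norm $\gamma$. Bessel's inequality gives $\|\nabla\psi\|^2\le2\psi$, and so $\psi(a)\le\|a\|^2/2$. Since $\nabla^2\psi(0)=I$, the cubic Taylor term of $\psi$ at 0 must vanish. This says that $E[\phi_i\,\partial_j\phi_l]=0$ for all $i,j,l$.

Let $e_j$ be the coordinate vectors. The fields $\phi_ie_j$, also of squared norm $\gamma$, are therefore orthogonal to each other and to every $\nabla\phi_l$. Bessel's inequality for the enlarged system gives, in the Frobenius norm,
$$\|\nabla\psi\|^2+\|I-\nabla^2\psi\|_F^2\le2\psi.\tag{7}$$

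*Step 4: the volume.* Let $W(\beta)=\int_{\mathcal V}e^{-\beta\psi(a)}da$, and let $\langle\cdot\rangle$ be the average with weight $e^{-\beta\psi}$. Periodicity gives $\langle\Delta\psi\rangle=\beta\langle\|\nabla\psi\|^2\rangle$. Every matrix satisfies $\|H\|_F^2\ge2y\operatorname{tr}H-ny^2$. With $y=\min\{1,1/(2\beta)\}$, (7) yields
$$2\langle\psi\rangle\ge(1-2y\beta)\langle\|\nabla\psi\|^2\rangle+n(2y-y^2)\ge n(2y-y^2).$$
For $b\ge1/2$ it follows that
$$\log V-\log W(b)=\int_0^b\langle\psi\rangle\,d\beta\ge\frac n2\log(2b).$$
As $b\to\infty$, the bound $\psi(a)\le\|a\|^2/2$ gives $W(b)\ge(1-o(1))(2\pi/b)^{n/2}$. So $V\ge(4\pi)^{n/2}$, a contradiction. This proves $\Phi_\kappa=0$.

*Step 5: conclusion.* By Herbst's argument [21], $\Phi_\kappa=0$ implies $E\,e^{\beta(g(U)-Eg(U))}\le e^{\kappa\beta^2/2}$ for every real $\beta$ and every periodic 1-Lipschitz $g$. Take $g(x)=\operatorname{dist}(x,\Lambda)$, so that $g(U)=\|U\|$. Then $\operatorname{Var}\|U\|\le\kappa$, and the hypothesis of (a) gives $E\|U\|\le R+\sqrt{2\kappa K}$. This proves (a).

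For (b), let $f$ be the density of $Z_\kappa\bmod\Lambda$. Then $\mathcal J(f)\le n/\kappa$, so $\operatorname{Ent}(f)\le n/2$. The Donsker-Varadhan inequality and Herbst's bound give
$$E\|U\|\le E\,g(Z_\kappa)+\sqrt{2\kappa\operatorname{Ent}(f)}\le2\sqrt{n\kappa}.$$
Hence $E\|U\|^2\le(4n+1)\kappa$. ∎

**From channel coding to source coding.** Let $V(\Lambda)=1$ and $\mu^*=1$. First suppose that $\rho_{\max}$ is bounded. The set $T$ of Lemma 1(b) has volume at least $e^{-\eta n-o(n)}$. Lemma 2(a) gives
$$\sigma(\Lambda)\le\sqrt{t_0}+\sqrt{2\kappa\eta}+o(1).$$
As $\eta$ is arbitrary, $\Lambda$ is quantization-good. Together with (3) and part (b), this proves (c).

Now suppose only that $\Lambda$ is balanced. Since $\sum_in_i\log\rho_i=0$,
$$\sum_in_i(\rho_i^2-1-\log\rho_i^2)=o(n).$$
Each term is nonnegative, and is at least $n_i\rho_i^2/3$ when $\rho_i>2$. Let $j$ be the last index with $\rho_j\le2$. Then $\sum_{i>j}n_i\rho_i^2=o(n)$, so $F_j$ has rank $n'=n-o(n)$ and volume $e^{-o(n)}$.

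By (1), $F_j$ has threshold 1, so the bounded case shows that it is quantization-good. The product of the Voronoi regions of $F_j$ and of the later quotients is a fundamental region of $\Lambda$. By Lemma 2(b),
$$n\sigma^2(\Lambda)\le n'\sigma^2(F_j)+\frac5{4\pi}\sum_{i>j}n_i\rho_i^2=nt_0+o(n).$$
This completes the proof of Theorem 1. ∎

**Remarks on the two side conditions.** Neither can be dropped. Let $\Lambda$ have unit volume and be both Poltyrev-good and quantization-good.

- The lattice $\Lambda\oplus n\mathbb Z$ is Poltyrev-good, but $\sigma^2/v\to\infty$. So the rate computation in [1] needs its coarse lattice to be balanced. The theorems of [1] are unaffected, since such lattices can be chosen.
- The lattice $\Lambda\oplus\mathbb Z$ is quantization-good but not AWGN-good.

Balance is often automatic. Integral unimodular lattices are stable. So, after scaling, is any lattice whose automorphism group acts irreducibly, because the canonical filtration is invariant. In these classes every AWGN-good sequence is quantization-good.

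## IV. Goodness of the dual lattice

**Problem statement.** Given that $\Lambda$ is good, we ask how far $\Lambda^*$ can be from the two Shannon limits.

The sharp answer involves a list size. Let the noise be uniform on $B_R$, and let the decoder list all lattice points within distance $R$ of the received vector. The mean size of this list is
$$L(\Lambda,R)=\sum_{\lambda\in\Lambda}\frac{\operatorname{vol}(B_R\cap(B_R+\lambda))}{\operatorname{vol}B_R}\le\sum_{\lambda\in\Lambda}\Big(1-\frac{\|\lambda\|^2}{4R^2}\Big)_+^{n/2}.\tag{8}$$
The inequality holds because each intersection lies in a ball centered at $\lambda/2$.

We call a sequence *list-good* if $L(\Lambda,r_{\rm eff})=e^{o(n)}$. Minkowski-Hlawka averaging [23] gives this property, since the average of $L(\Lambda,r_{\rm eff})$ over random lattices is 2.

Let $N(x)$ count the lattice points within distance $R$ of $x$. Then $\int_{\mathcal V}N=\operatorname{vol}B_R$ and $\int_{\mathcal V}N^2=L\operatorname{vol}B_R$. Cauchy-Schwarz gives a bound of the kind used in [24]:
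$$\operatorname{vol}(\mathcal V(\Lambda)\cap B_R)\ge\operatorname{vol}(B_R)/L(\Lambda,R).\tag{9}$$
Bounding the Gaussian density on $B_R$ from below, we obtain for fixed $t$
$$R^2\sim nt\ \text{ and }\ L(\Lambda,R)=e^{o(n)}\quad\Longrightarrow\quad P_c(\Lambda,t)=e^{-o(n)}.\tag{10}$$
In particular, list-good sequences have threshold 1.

**Theorem 2.**

*(a) If $\Lambda$ has threshold 1, for instance if it is AWGN-good or quantization-good, then $\mu^*(\Lambda^*)\le16/e^2$.*

*(b) If $\Lambda$ is list-good, then $\mu^*(\Lambda^*)\le8/e^2$.*

*(c) If $\Lambda$ is list-good and well separated, then $\limsup\sigma^2(\Lambda^*)/v(\Lambda^*)\le1.01$.*

Each part is proved by bounding the number of short dual vectors and inserting the bound in (8). Throughout, $V(\Lambda)=1$.

**The general bound.** We use Borell's reverse hypercontractivity [25], whose use in place of blowing-up arguments is due to [26]. Let $X,Y$ be jointly Gaussian white vectors with coordinatewise correlation $r$. Let $\alpha,\beta\in(0,1)$ satisfy $(1-\alpha)(1-\beta)\ge r^2$. Then, for $f,g\ge0$,
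$$E[f(X)g(Y)]\ge(Ef(X)^\alpha)^{1/\alpha}(Eg(Y)^\beta)^{1/\beta}.$$

Let $p$ be the $\Lambda$-periodization of the density of $Z_{2t_0}$. By Parseval's identity,
$$\Theta:=E\,p(Z_{2t_0})=\int_{\mathcal V}p^2=\sum_{w\in\Lambda^*}e^{-8\pi^2t_0\|w\|^2}.$$
Take $s$ and $T$ from Lemma 1(b). Let $X=Z_s$, and obtain $Y$ by adding independent Gaussian noise of variance $2t_0-s$. Then $r^2=1/(2+2\eta)$, so we may take $\alpha=\eta/(1+\eta)$ and $\beta=1/2$. This gives
$$\Pr\{X\in T\}^{1/\alpha}\,\Theta^2\le E[1_T(X)\,p(Y)^2]\le e^{\eta n}\,\Theta .$$
The second inequality uses the density bound on $T\subseteq\mathcal V$ and the periodicity of $p$. As $\eta$ is arbitrary, $\Theta=e^{o(n)}$.

Put $t=e^2t_0/16$, so that $1/(8t)=8\pi^2t_0$. By (8), $L(\Lambda^*,\sqrt{nt})\le\Theta$. Now (10) proves (a).

**The dual of a list-good lattice.** Let $R=r_{\rm eff}$, so that $\operatorname{vol}B_R=1$ and $R^2\sim nt_0$. Let $g_0=1_{B_R}$ and $g_1(x)=(1-\|x\|^2/R^2)_+$. Their periodizations lie between 0 and $N$, so Parseval's identity gives
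$$\sum_{w\in\Lambda^*}\big(\hat g_0(w)^2+\hat g_1(w)^2\big)\le2L(\Lambda,R).\tag{11}$$
Put $\nu=n/2$, $z=2\pi R\|w\|$ and $u=(z/\nu)^2$. In terms of Bessel functions [27],
$$\hat g_j(w)=\Gamma(\nu+1)(2/z)^{\nu+j}J_{\nu+j}(z),\qquad j=0,1.$$
Define $A$ by $A(0)=0$ and
$$A'(u)=\frac1{1+\sqrt{1-u}}\quad(u\le1),\qquad A'(u)=\frac1u\quad(u\ge1).$$
With $y=\sqrt{1-u}$, this means $A(u)=2\left(1-y+\log\frac{1+y}2\right)$ for $u\le1$. For $u\ge1$ it means $A(u)=\log(e^2u/4)$. We claim that for large $n$ and $u\le3$,
$$e^{-\nu A(u)}\le n^3\big(\hat g_0(w)^2+\hat g_1(w)^2\big).\tag{12}$$

First let $0<z\le\nu$. All $J_{\nu+k}(z)$, $k\ge0$, are positive. The ratios $r_k=J_{\nu+k+1}(z)/J_{\nu+k}(z)$ tend to 0 and satisfy $1/r_k=2(\nu+k+1)/z-r_{k+1}$. The number $r_*=z/(\nu+\sqrt{\nu^2-z^2})$ satisfies $1/r_*=2\nu/z-r_*$. Downward induction gives $r_0\le r_*$. Since $-\frac{d}{dz}\log\hat g_0=r_0$, integration gives $\hat g_0^2\ge e^{-\nu A(u)}$.

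Now let $z\ge\nu$. Lommel's integral gives
$$\int_0^zxJ_\nu(x)^2dx=\frac{z^2}2\Big(J_\nu^2+J_{\nu+1}^2-\frac{2\nu}zJ_\nu J_{\nu+1}\Big)\le z^2\big(J_\nu(z)^2+J_{\nu+1}(z)^2\big).$$
The function $x^{-\nu}J_\nu(x)$ is positive and decreasing on $(0,\nu]$. So the left side is at least $\nu^2J_\nu(\nu)^2/(n+2)$. Multiply by $\Gamma(\nu+1)^2(2/z)^{2\nu}/z^2$ and use the bound already proved at $z=\nu$:
$$\hat g_0^2+\frac{z^2}4\hat g_1^2\ge\frac{u^{-\nu}e^{-\nu A(1)}}{u(n+2)}=\frac{e^{-\nu A(u)}}{u(n+2)}.$$
Since $z^2/4\le3n^2/16$, this proves (12).

For a constant $c\ge1/3$, define $R_c$ by $\|w\|^2/(4R_c^2)=cu$. That is,
$$R_c^2=\frac{n^2}{64\pi^2cR^2}\sim\frac{e^2}{16c}\,nt_0 .$$
Combining (8), (11) and (12) gives the transfer inequality
$$L(\Lambda^*,R_c)\le2n^3L(\Lambda,R)\Big(\max_{0\le u\le1/c}e^{A(u)}(1-cu)\Big)^{n/2}.\tag{13}$$

**Decoding the dual.** Take $c=1/2$. For $u\le1$ we have $A'(u)=1/(1+y)\le1/(1+y^2)=1/(2-u)$. For $1\le u<2$ we have $A'(u)=1/u\le1/(2-u)$. Hence $A(u)\le-\log(1-u/2)$, and the maximum in (13) is 1. By (10), $P_c(\Lambda^*,e^2t_0/8)=e^{-o(n)}$. This proves (b).

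**Quantizing with the dual.** Take $c=e^2/16.16$, so that $R_c^2\sim1.01\,nt_0$. For $u\ge1$,
$$e^{A(u)}(1-cu)=\frac{e^2}{4}u(1-cu)\le\frac{e^2}{16c}=1.01.$$
On $[0,1]$, the derivative of $A(u)+\log(1-cu)$ has the sign of $y^2-y+1/c-2$. The only interior local maximum is at the larger root, $y=0.75096\ldots$. The value there is $0.00973\ldots$, which is less than $\log1.01=0.00995\ldots$.

So (13) gives $L(\Lambda^*,R_c)\le e^{o(n)}\operatorname{vol}B_{R_c}$. By (9), $\operatorname{vol}(\mathcal V(\Lambda^*)\cap B_{R_c})\ge e^{-o(n)}$. Since $\Lambda$ is well separated, (3) shows that $\rho_{\max}(\Lambda^*)$ is bounded. Lemma 2(a) now proves (c). ∎

**Remarks.** The three constants are about 3.36 dB, 0.35 dB and 0.04 dB. If $\Lambda^*$ is well separated, Lemma 1(a) turns the bounds in (a) and (b) into exponentially small block error probability at every larger $\mu$.

## V. Good lattices whose duals are not good

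**Problem statement.** We now show that the loss in Theorem 2(b) really occurs. The same construction settles the question of [12].

To state that question, let the smoothing parameter $\eta_\epsilon(\Lambda^*)$ be the least $s$ with $\sum_{\lambda\in\Lambda\setminus0}e^{-\pi s^2\|\lambda\|^2}\le\epsilon$. Poisson summation gives $\eta_\epsilon(\Lambda^*)V(\Lambda)^{1/n}\ge1-o(1)$, and random lattices attain this bound. In our normalization, [12] asks whether attaining it forces $\Lambda$ to reach the Poltyrev limit.

**Theorem 3.**

*(a) For every $1<\mu_0<8/e^2$ there is a sequence $\Lambda$ that is Rogers-good, list-good and AWGN-good, with*
$$1-P_c(\Lambda,v/\mu)\le e^{-\frac n2(\mu-1-\log\mu)+o(n)},\qquad1<\mu\le2,\tag{14}$$
*such that $P_c(\Lambda^*,v(\Lambda^*)/\mu_0)$ is exponentially small and $\liminf\sigma^2(\Lambda^*)/v(\Lambda^*)>1$.*

*(b) For every $1<\mu_0<4/e$ there is a sequence $\Lambda$ with $\eta_\epsilon(\Lambda^*)V(\Lambda)^{1/n}\to1$ for every fixed $\epsilon>0$, such that $P_c(\Lambda,v/\mu_0)$ is exponentially small.*

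The exponent in (14) is Poltyrev's, which is optimal in that range [6]. The idea is to thin a cubic lattice only as much as the union bound requires, and then to add random points until the volume is about 1. Enough of the cubic lattice survives to be detected by (1).

**Lattice construction.** Fix $a>0$, and let $\tau\in[1,2]$, possibly depending on $n$. Define
$$\vartheta(s)=\sum_{k\in\mathbb Z}e^{-\pi sk^2},\qquad\theta=\sqrt\tau\,\vartheta(\tau a^2),\qquad S(M)=\sum_{\lambda\in M\setminus0}e^{-\pi\tau\|\lambda\|^2}.$$
Poisson summation gives $a\theta=\vartheta(1/(\tau a^2))>1$. All statements below are for large $n$.

Take a prime $p\in[n,2n]$ and the least $k$ with $p^k\ge\theta^n$. Let $C$ be a uniformly random subspace of $\mathbb F_p^n$ of codimension $k$, and put $\Lambda'=a(C+p\mathbb Z^n)$, as in [23]. A nonzero vector lies in $C$ with probability at most $p^{-k}$, so
$$E\,S(\Lambda')\le\vartheta(\tau a^2p^2)^n-1+p^{-k}\vartheta(\tau a^2)^n\le2\tau^{-n/2}.$$
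Fix a $\Lambda'$ that meets this bound. Its index in $a\mathbb Z^n$ is between $\theta^n$ and $p\theta^n$, and $r_{\rm cov}(\Lambda')\le an^{3/2}$.

Next take a prime $q\in[n^2,2n^2]$. For a lattice $M\supseteq\Lambda'$ and $x\in q^{-1}M$, put $M_x=M+\mathbb Zx$. The covering radius of $q^{-1}M$ is at most $a/\sqrt n$. Jensen's inequality on each of its Voronoi cells gives
$$\sum_{y\in q^{-1}M}e^{-\pi\tau\|y\|^2}\le e^{\pi\tau a^2/n}\,q^n\tau^{-n/2}/V(M).$$
If $x$ is uniform in $q^{-1}M$ modulo $M$, so is $jx$ for $1\le j<q$. Therefore
$$E\,[S(M_x)-S(M)]\le2q\,\tau^{-n/2}/V(M).\tag{15}$$
Start from $M=\Lambda'$. While $V(M)\ge q$, replace $M$ by some $M_x$ with $x\notin M$ whose increment is at most twice the bound in (15). Each step divides the volume by $q$, so the increments are bounded by a geometric series. We end with $M_0\supseteq\Lambda'$ such that
$$1\le V(M_0)<q,\qquad S(M_0)\le10\,\tau^{-n/2}.\tag{16}$$

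We will compare two scalar estimates. For fixed $s$ and $\mu$, as $b\to\infty$,
$$\vartheta(sb^2)-1=e^{-(1+o(1))\pi sb^2},\qquad1-P_c(b\mathbb Z,t_0/\mu)=e^{-(1+o(1))\pi e\mu b^2/4}.$$
It follows that, for all large $b$,
$$\vartheta(sb^2)\,P_c(b\mathbb Z,t_0/\mu)<1\qquad\text{if }\mu<4s/e.\tag{17}$$

**Optimal smoothing without optimal decoding.** Take $\tau=1+n^{-1/2}$ and $\Lambda=M_0$. By (16), $S(\Lambda)\to0$ and $V^{1/n}\to1$, so the smoothing parameter is as claimed in (b). Applying (1) through $\Lambda'$ gives
$$P_c(\Lambda,t)\le e^{o(n)}\big(\vartheta(a^2)P_c(a\mathbb Z,t)\big)^n.$$
Choose $a$ large and use (17) with $s=1$. Since (17) is strict and $v(\Lambda)\to t_0$, this proves (b).

**Error probability and list size.** For (a), take $\tau=e/2$, so that $\pi\tau=1/(4t_0)$. We use the identity
$$\int e^{-(\|z\|^2+\|z-\lambda\|^2)/(2t_0)}dz=(\pi t_0)^{n/2}e^{-\pi\tau\|\lambda\|^2}.\tag{18}$$
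For any lattice $M$ it gives
$$L(M,R)\le1+\frac{e^{R^2/t_0}(\pi t_0)^{n/2}}{\operatorname{vol}B_R}\,S(M).\tag{19}$$

Let $1<\mu\le2$. The Chernoff bound gives $\Pr\{\|Z_{t_0/\mu}\|^2>nt_0\}\le(\mu e^{1-\mu})^{n/2}$. On the set where $\|z-\lambda\|^2\le\|z\|^2\le nt_0$, we have
$$\mu\|z\|^2\ge\|z\|^2+\|z-\lambda\|^2-(2-\mu)nt_0 .$$
The union bound and (18) now give
$$1-P_c(M,t_0/\mu)\le(\mu e^{1-\mu})^{n/2}\big(1+(e/2)^{n/2}S(M)\big).\tag{20}$$
So any sequence with $V^{1/n}\to1$ and $S\le e^{o(n)}(2/e)^{n/2}$ is list-good, satisfies (14), and is AWGN-good.

**Covering.** We make $M_0$ Rogers-good by Rogers' squaring argument [28]. Let $\omega(M,R)$ be the fraction of space at distance more than $R$ from $M$. At $R=\sqrt{nt_0}$ we have $\operatorname{vol}B_R\sim(\pi n)^{-1/2}$. Then (9), (16) and (19) give $\omega(M_0,R)\le1-n^{-4}$.

For $x_0$ uniform modulo $M$, the fraction of space at distance more than $R$ from both $M$ and $M+x_0$ has mean $\omega(M,R)^2$. Round $x_0$ to the nearest $x\in q^{-1}M$, which is again uniform modulo $M$. With probability at least $1-n^{-5}$, the increment of $S$ is at most $n^5$ times the bound in (15). Some $x$ with this property therefore satisfies
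$$\omega(M_x,R+a/\sqrt n)\le\omega(M,R)^2/(1-n^{-5}).$$
Thus each step replaces $\omega/(1-n^{-5})$ by at most its square.

After $m=\lceil7\log_2n\rceil$ steps we reach a lattice $\Lambda\supseteq\Lambda'$ with
$$q^{-m}\le V(\Lambda)<q,\qquad S(\Lambda)\le e^{o(n)}(2/e)^{n/2},\qquad\omega(\Lambda,\sqrt{nt_0}+1)\le e^{-n^3/2}.$$
The bound on $S$ forces $d(\Lambda)>2$, so a unit ball occupies a fraction at least $e^{-n^2}$ of the torus. No unit ball can then lie in the uncovered set. Hence $r_{\rm cov}(\Lambda)\le\sqrt{nt_0}+2$, and $\Lambda$ has all the goodness properties stated in (a).

**The dual.** Put $b=1/a$. Both $\Lambda^*$ and $b\mathbb Z^n$ are sublattices of $(\Lambda')^*$, so
$$[b\mathbb Z^n:\Lambda^*\cap b\mathbb Z^n]\le[(\Lambda')^*:\Lambda^*]=V(\Lambda')/V(\Lambda)=e^{o(n)}\vartheta(2b^2/e)^n .$$
Applying (1) through $\Lambda^*\cap b\mathbb Z^n$ gives
$$P_c(\Lambda^*,t)\le e^{o(n)}\big(\vartheta(2b^2/e)P_c(b\mathbb Z,t)\big)^n.$$
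Choose $b$ large and use (17) with $s=2/e$. Since $v(\Lambda^*)\to t_0$, the probability of correct decoding is exponentially small at $\mu_0$, and hence also at $\mu=1$. By (2), $\liminf\sigma^2(\Lambda^*)/v(\Lambda^*)>1$. ∎

**Remarks.** By Theorems 2(b) and 3(a), the supremum of $\mu^*(\Lambda^*)$ over list-good sequences is exactly $8/e^2$.

The constant $4/e$ in Theorem 3(b) is also exact. At unit volume the union bound on the error probability is $\sum_{\lambda\ne0}e^{-\pi e\mu\|\lambda\|^2/4}$. Under the smoothing hypothesis it tends to 0 for every $\mu>4/e$.

## VI. Lattice coding for Compress-and-Forward

We return to the relay channel $Y_2=X_1+Z_2$, $Y_3=X_1+X_2+Z_3$, with powers $P_1,P_2$. In this Section, $Z_2$ and $Z_3$ denote the independent receiver noises, of variances $N_2$ and $N_3$.

The scheme of [1] uses nested pairs $\Lambda_1\subseteq\Lambda_{c1}$, $\Lambda_2\subseteq\Lambda_{c2}$ and $\Lambda\subseteq\Lambda_q$. Let their rates tend to $R$, $R'$ and $\widehat R$. Let $v(\Lambda_1)$, $v(\Lambda_2)$ and $v(\Lambda_q)$ tend to $P_1$, $P_2$ and $D>0$. Put $N'=N_2+P_1N_3/(P_1+N_3)$.

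**Theorem 4.** *Suppose that one of the following holds:*

- *all six lattices are AWGN-good, and $\Lambda_1,\Lambda_2,\Lambda_q$ are balanced;*
- *all six lattices are quantization-good, and $\Lambda_{c1},\Lambda_{c2},\Lambda$ are well separated.*

*Then the transmit powers tend to $P_1$ and $P_2$. The error probability over any fixed number of blocks tends to 0, provided that*
$$R<\tfrac12\log\Big(1+\frac{P_1}{N_3}+\frac{P_1}{N_2+D}\Big),\qquad\tfrac12\log\Big(1+\frac{N'}D\Big)<\widehat R<R'<\tfrac12\log\Big(1+\frac{P_2}{P_1+N_3}\Big).$$

Under either hypothesis, Theorem 1 shows that $\Lambda_1,\Lambda_2,\Lambda_q$ are quantization-good and that $\Lambda_{c1},\Lambda_{c2},\Lambda$ are AWGN-good. This gives the claim about the powers. It remains to check that the scheme needs nothing more.

**Mixed noise.** We combine the density bound of [5] with the norm concentration of [11]. Let $U$ be uniform on the Voronoi region of a quantization-good lattice with $v\to v_0>0$. By volume, $\Pr\{\|U\|^2\le(1-\eta)nv_0\}\to0$ for every $\eta>0$. Since $E\|U\|^2\sim nv_0$, it follows that $\|U\|^2/n\to v_0$ in probability.

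On the ball $\|x\|^2\le(1+\eta)nv_0$, the density of $U$ is at most $e^{\eta n/2+o(n)}$ times that of white Gaussian noise of variance $v_0$.

Let $W$ be a fixed linear combination of white Gaussian noise and $k$ such vectors, all independent, with limiting variance $N$. Then
$$\Pr\{W\notin\mathcal V(M)\}\le o(1)+e^{k\eta n/2+o(n)}\big(1-P_c(M,N)\big).\tag{21}$$
For small $\eta$ this tends to 0 whenever $M$ is AWGN-good and $\lim v(M)>N$.

**Encoding.** All dithers are independent and uniform on their Voronoi regions. Node $i$ sends $X_i=(t_i+U_i)\bmod\Lambda_i$. By the Crypto lemma [5], $X_i$ is uniform and independent of its codeword $t_i$.

The relay computes $I=Q_{\Lambda_q}(Y_2+U_q)\bmod\Lambda$. It sends this index through $t_2$ in the next block, which is possible since $\widehat R<R'$. The error $E_q=(Y_2+U_q)\bmod\Lambda_q$ is uniform and independent of $(X_1,Z_2,Z_3)$.

**Decoding.** For a signal of power $P$ in independent mixed noise of variance $N$, the MMSE-scaled lattice decoder of [5] sees mixed noise of variance $PN/(P+N)$. By (21) it succeeds at every rate below $\frac12\log(1+P/N)$. The destination can therefore decode $t_2$, remove $X_2$, and keep $Y_3'=X_1+Z_3$.

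Put $\alpha=P_1/(P_1+N_3)$. With $I$ and $Y_3'$ belonging to the same block, the destination forms
$$(I-U_q-\alpha Y_3')\bmod\Lambda=\big((1-\alpha)X_1-\alpha Z_3+Z_2-E_q\big)\bmod\Lambda .$$
The mixed noise on the right has limiting variance $N'+D<De^{2\widehat R}=\lim v(\Lambda)$. By (21), the modulo operation leaves it unchanged with high probability. Adding $\alpha Y_3'$ gives $\widehat Y_2=X_1+Z_2-E_q$.

A weighted average of $\widehat Y_2$ and $Y_3'$ equals $X_1$ plus independent mixed noise of variance $(1/N_3+1/(N_2+D))^{-1}$. A last use of (21) decodes $t_1$. ∎

**Remarks.** Let $D$ decrease to $N'(P_1+N_3)/P_2$ and let the number of blocks grow. The rate then approaches the CF rate
$$\frac12\log\Big(1+\frac{P_1}{N_3}+\frac{P_1P_2}{P_1N_2+P_1N_3+P_2N_2+N_2N_3}\Big).$$
The scheme and the rate are those of [1]. What changes is that only one kind of goodness has to be verified.

## VII. Conclusion

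We have shown that the good lattice quantizers are exactly the balanced lattices whose threshold is the Poltyrev limit. A channel coding theorem for a family of stable lattices is therefore also a source coding theorem for it. Duality does not preserve goodness, but the loss in threshold is bounded, and for list-good lattices its worst case is exactly $8/e^2$.

Two points remain open. Without the list condition we have shown only that the worst dual threshold lies between $8/e^2$ and $16/e^2$. We also proved that our examples meet Poltyrev's exponent only for $\mu\le2$, and we do not know whether meeting it for all $\mu$ forces the dual to be good.
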